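# Asymptotic equivalence of mixture and product Gaussian shift experiments to white noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\Theta$ be a compact subset of a Hilbert space whose Kolmogorov widths are $O(m^{-s})$ for some $s>1/2$. The experiment of $n$ independent observations from a Gaussian shift mixture, indexed by all mixing distributions on $\Theta$, is within Le Cam distance $n^{-(2s-1)/(4s+2)+o(1)}$ of white noise with signal $2\sqrt n$ times the square root of the mixture density. Under the same condition, the unordered sample from the product (compound) experiment is asymptotically equivalent to a Gaussian experiment with the corresponding signal and an explicit trace class reduction of the noise covariance. On a Sobolev ellipsoid of order $s$, each equivalence holds if and only if $s>1/2$, and the exponent of the first is exact. The order of the metric entropy does not decide the matter: the first equivalence fails on a convex GC set having the entropy order of an ellipsoid on which it holds.

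*MSC:* Primary 62B15; 62C12; secondary 62C25; 62G20; 60F05

*Keywords:* Asymptotic equivalence; Compound decision; Empirical Bayes; GC subset; Isonormal process; Kolmogorov width; Le Cam distance; Mixture; Product experiment

## 1. Introduction

This paper identifies the large sample form of the two experiments underlying empirical Bayes and compound decision theory for the Gaussian shift. In the mixture experiment the shifts are drawn from an unknown prior, and in the product experiment they form an arbitrary sequence. For a compact set of shifts in a Hilbert space, Majumdar (2007) proved that a full support hyperprior yields uniformly consistent estimates of the prior and of the empirical distribution of the sequence. We show that, under a width condition on the set of shifts, both inference problems are asymptotically Gaussian, globally in the parameter. This determines their minimax risks, up to $o(1)$, in terms of Gaussian problems for all uniformly bounded losses at once.

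We use the following conventions. The integral of $f$ with respect to (wrt) $\nu$ is also written $\nu(f)$, and iid stands for independent and identically distributed. TV is half the $L_1$ distance. The deficiency of $\{P_\vartheta\}$ wrt $\{Q_\vartheta\}$ is $\inf_T\sup_\vartheta \mathrm{TV}(TP_\vartheta,Q_\vartheta)$, the infimum being over Markov kernels, and the Le Cam distance $\Delta$ is the larger of the two deficiencies. *White noise with signal $h$* in a Hilbert space $L$ is the observation of $\langle h,v\rangle+W(v)$, $v\in L$, with $W$ isonormal. A factor $n^{o(1)}$ is one bounded by $C_\delta n^\delta$ for every $\delta>0$, uniformly in the parameters of the experiment.

Without loss of generality the shifts lie in $H:=\ell_2$. Let $\mu$ be the standard Gaussian measure on $\mathbb R^{\mathbb N}$, let $\|\cdot\|_q$ be the $L_q(\mu)$ norm, and let $P_\theta$ have $\mu$-density
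$$p_\theta(x):=\exp\Big(\sum_i\theta_ix_i-\|\theta\|^2/2\Big).$$
Let $\Theta\subset H$ be compact and $\Omega$ the set of all priors on $\Theta$. For $\omega\in\Omega$, let $P_\omega$ have density $p_\omega:=\int p_\theta\,d\omega(\theta)$, and let $Q_{n,\omega}$ be the law of white noise in $L_2(\mu)$ with signal $2\sqrt{np_\omega}$. The mixture experiment and its Gaussian counterpart are
$$\mathscr M_n:=\{P_\omega^n:\omega\in\Omega\},\qquad \mathscr G_n:=\{Q_{n,\omega}:\omega\in\Omega\}.$$

For $\underline\theta\in\Theta^n$ with empirical distribution $G$, let $P^*_{\underline\theta}$ be the law of a sample from $\times_iP_{\theta_i}$ listed in uniformly random order. Let $Q^*_{\underline\theta}$ be Gaussian with the same mean as $Q_{n,G}$ and covariance operator $I-K_G$, where
$$K_G:=\int\frac{p_\theta-p_G}{\sqrt{p_G}}\otimes\frac{p_\theta-p_G}{\sqrt{p_G}}\;dG(\theta).$$
Section 4 shows that $K_G$ is trace class with norm less than one. Put
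$$\mathscr P_n:=\{P^*_{\underline\theta}:\underline\theta\in\Theta^n\},\qquad \mathscr G_n^*:=\{Q^*_{\underline\theta}:\underline\theta\in\Theta^n\}.$$
Finally, let $d_m(\Theta):=\inf_{\dim E\le m}\sup_{\theta\in\Theta}\operatorname{dist}(\theta,E)$ be the Kolmogorov width, and let
$$\Theta(s,R):=\Big\{\theta:\sum_i i^{2s}\theta_i^2\le R^2\Big\},\qquad r_n:=n^{-(2s-1)/(4s+2)}.$$

Our main result (Theorem 3.1) is that $\Delta(\mathscr M_n,\mathscr G_n)\le n^{o(1)}r_n$ whenever $d_m(\Theta)=O(m^{-s})$ with $s>1/2$. No condition is placed on the mixing distribution. Theorem 4.1 shows, for every compact $\Theta$, that $\Delta(\mathscr M_n,\mathscr G_n)\to0$ implies $\Delta(\mathscr P_n,\mathscr G^*_n)\to0$. On $\Theta(s,R)$ both distances are at least a constant times $\min(1,r_n)$ (Theorem 5.1), so the threshold $1/2$ and the exponent of Theorem 3.1 are sharp. On these ellipsoids the threshold is also the threshold for being a GC set, but Theorem 5.2 shows that the GC property is not sufficient in general.

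The experiment $\mathscr G_n$ has the form found by Nussbaum (1996) for densities on an interval that are bounded below and have Hölder smoothness above $1/2$. Le Cam (1985) had treated families of finite metric dimension. Brown et al. (2004) gave a constructive version of Nussbaum's theorem, and Brown and Zhang (1998) proved failure at smoothness $1/2$. Ray and Schmidt-Hieber (2018) obtained the exponent of $r_n$ for Hölder densities. These arguments for smooth densities cut the sample space into cells on which the density is nearly constant. Here the sample space is infinite dimensional and the likelihood ratios are unbounded in both directions, so we use an interpolation of experiments instead. Recent work on Gaussian mixtures and compound estimation, such as Chen and Wu (2026) and Ignatiadis and Kankanala (2026), gives rates for particular losses. We know of no earlier global equivalence theorem for $\mathscr M_n$ or $\mathscr P_n$ over infinite dimensional $\Theta$.

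Several ingredients are borrowed. The two step localization is Nussbaum's, and the random insertion in Lemma 3.1 is from Axelrod et al. (2022). The Gaussian smoothing in Proposition 3.1 is related to the central limit theorems of Zhai (2018) and Bonis (2020). Section 4 uses the symmetric statistics of Dynkin and Mandelbaum (1983) and a permanent bound of Han and Niles-Weed (2024). Related expansions of permanents appear in McCullagh (2014) and Harchaoui et al. (2024).

Section 2 collects the facts we need, Sections 3 and 4 prove the two equivalences, and Section 5 contains the negative results.

## 2. The Gaussian shift experiment and its mixtures

All our experiments are dominated and live on standard Borel spaces. For such experiments, $\Delta$ equals the supremum of the absolute difference of the Bayes risks over finitely supported priors, finite action spaces and losses with values in $[0,1]$. This is the *randomization criterion* (Le Cam, 1986, Chapter 2). We also use two elementary bounds. White noises with signals $h,h'$ are at TV distance at most $\|h-h'\|$. Poisson processes with intensity densities $\lambda,\lambda'$ are at TV distance at most the $L_2$ distance between $\sqrt\lambda$ and $\sqrt{\lambda'}$.

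For symmetric tensors $a,b$ over a Hilbert space, $ab$ denotes the symmetrization of $a\otimes b$. This product is commutative and $\|ab\|\le\|a\|\|b\|$. The Fock space consists of sequences $g=(g_k)_{k\ge0}$ of symmetric $k$-tensors, with squared norm $\sum_k k!\|g_k\|^2$. It contains $\mathrm e(h):=(h^k/k!)_k$. There is a linear isometry $\mathcal I$ from the Fock space into the square integrable functions of $W$ with
$$\mathcal I\,\mathrm e(h)=\exp(W(h)-\|h\|^2/2).$$
For the orthonormal Hermite polynomials $\mathrm{He}_\alpha$ in $L_2(\mu)$ and $q\ge2$, hypercontractivity states that
$$\Big\|\sum c_\alpha \mathrm{He}_\alpha\Big\|_q^2\le\sum(q-1)^{|\alpha|}c_\alpha^2. \tag{2.1}$$
See Janson (1997, Chapters 3–5) for these facts. If $\|\theta\|\le R$ on $\Theta$, Jensen's inequality gives
$$\mu(p_\omega^r)\le e^{r(r-1)R^2/2}\qquad(\omega\in\Omega;\ r\ge1\text{ or }r\le0). \tag{2.2}$$

For the rest of this section let $\Theta=\Theta(s,R)$, and put
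$$N:=n^{1/(2s+1)},\qquad \varepsilon:=N^{-s},$$
so that $N=n\varepsilon^2$ and $r_n=\sqrt N\varepsilon=\sqrt n\,\varepsilon^2$. Let $b:=2+(\log n)^{1/(4s)}$ and $w(\alpha):=\prod_i(bi)^{\alpha_i}$. Let $\Pi_M$ be the orthogonal projection onto $U_M:=\operatorname{span}\{\mathrm{He}_\alpha:w(\alpha)\le M\}$. As in Majumdar (2007), $\rho(\omega,\pi):=\|p_\omega-p_\pi\|_1$.

**Lemma 2.1.** *For each fixed $q\ge2$, uniformly in $1\le M\le n$ and $\omega,\pi\in\Omega$:*

(i) $\dim U_M\le n^{o(1)}M$;

(ii) $\|h\|_q\le n^{o(1)}\|h\|_1$ *for* $h\in U_M$;

(iii) $\|p_\omega-\Pi_Mp_\omega\|_q\le n^{o(1)}M^{-s}$;

(iv) $\|p_\omega-p_\pi\|_q\le n^{o(1)}(\rho(\omega,\pi)+\varepsilon)$.

**Proof.** For every $\delta>0$,
$$\dim U_M\le M^{1+\delta}\sum_\alpha w(\alpha)^{-1-\delta}\le M^{1+\delta}\prod_i\big(1-(2i)^{-1-\delta}\big)^{-1}.$$
The product is finite, which proves (i).

Elements of $U_M$ have degree at most $k:=\log n/\log b=o(\log n)$. By (2.1), $\|h\|_q\le(q-1)^{k/2}\|h\|_2$. The case $q=4$ and the inequality $\|h\|_2\le\|h\|_1^{1/3}\|h\|_4^{2/3}$ give $\|h\|_2\le3^k\|h\|_1$. This proves (ii).

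Since $p_\theta=\sum_\alpha\theta^\alpha \mathrm{He}_\alpha/\sqrt{\alpha!}$, (2.1) gives
$$\|p_\theta-\Pi_Mp_\theta\|_q^2\le M^{-2s}\sum_\alpha\frac{(q-1)^{|\alpha|}w(\alpha)^{2s}\theta^{2\alpha}}{\alpha!}\le M^{-2s}e^{(q-1)b^{2s}R^2}.$$
As $b^{2s}=O(\sqrt{\log n})$, (iii) follows by Minkowski's inequality. For (iv), apply (ii) to $\Pi_N(p_\omega-p_\pi)$ and (iii) to the remainder. □

**Lemma 2.2.** *In each of $\mathscr M_n$ and $\mathscr G_n$ there is an estimator $\hat\omega$, taking finitely many values in $\Omega$, such that for every $\omega$ we have $\rho(\hat\omega,\omega)\le n^{o(1)}\varepsilon$ with probability at least $1-1/n$.*

**Proof.** The functions $\Pi_Np_\omega$ form a bounded subset of $U_N$. A volume argument and Lemma 2.1 give a finite $\Omega'\subset\Omega$ with $\log|\Omega'|\le n^{o(1)}N$ such that every $\omega$ has a $\pi\in\Omega'$ with $\|p_\omega-p_\pi\|_4\le n^{o(1)}\varepsilon$. By (2.2), the same bound holds for $\|\sqrt{p_\omega}-\sqrt{p_\pi}\|_2$.

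In $\mathscr M_n$, use the minimum distance estimate on $\Omega'$. Its $L_1$ error is at most three times the best approximation error plus four times the largest deviation of the empirical measure over at most $|\Omega'|^2$ fixed sets (Devroye and Lugosi, 2001, Chapter 6). Hoeffding's inequality gives the claim.

In $\mathscr G_n$, maximize the likelihood over $\Omega'$. Let $h$, $h'$ and $\hat h$ be the true signal, its best approximation from $\Omega'$, and the estimated signal. With probability at least $1-1/n$,
$$\|\hat h-h\|^2\le\|h'-h\|^2+2W(\hat h-h')\le\|h'-h\|^2+2\sqrt{2\log(n|\Omega'|)}\,\|\hat h-h'\|.$$
Thus $\|\hat h-h\|\le n^{o(1)}\sqrt N$. Now use $\rho(\omega,\pi)\le2\|\sqrt{p_\omega}-\sqrt{p_\pi}\|_2$. □

## 3. The mixture experiment

**Theorem 3.1.** *Let $\Theta$ be compact with $d_m(\Theta)=O(m^{-s})$ for some $s>1/2$. Then, for every $\delta>0$,*
$$\Delta(\mathscr M_n,\mathscr G_n)\le C_\delta\,n^{-(2s-1)/(4s+2)+\delta}.$$

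The main step is a comparison of Poisson and Gaussian experiments that requires no geometry on the sample space. Its point is that each block of the parameter is charged for its own dimension and not for the total dimension.

**Proposition 3.1.** *Let $\nu$ be a finite measure on a standard Borel space. Let $\phi=(\phi_0,\dots,\phi_J)$ be a measurable map into a product of Euclidean spaces whose real coordinates are orthonormal in $L_2(\nu)$. Suppose that, for constants $1\le B_0\le\dots\le B_J\le n$ and $\kappa$,*
$$\sum_{i\le j}|\phi_i|^2\le B_j\ \text{ everywhere},\qquad \|\langle v,\phi\rangle\|_{L_4(\nu)}\le\kappa|v|\ \text{ for all }v.$$
*Let $\beta=(\beta_0,\dots,\beta_J)$ range over a set on which*
$$\sum_j\sqrt{B_j}\,|\beta_j|\le\gamma\le1,\qquad\sum_j|\beta_j|\le\sigma.$$
*Then the Le Cam distance between a Poisson process with intensity $ne^{\langle\beta,\phi\rangle}d\nu$ and an observation from $N(\sqrt n\beta,I)$ is at most*
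$$\gamma(2+e\log n)+2e\kappa^2\sqrt n\,\sigma^2.$$

**Proof.** *Step 1: a path of experiments.* Give the Poisson points independent uniform labels $u\in[0,n]$, which changes nothing. Let $\phi^u$ be $\phi$ with the blocks having $B_j>u$ set to zero. Replace the intensity $e^{\langle\beta,\phi\rangle}d\nu\,du$ by $e^{\langle\beta,\phi^u\rangle}d\nu\,du$. Both exponents are bounded by $\gamma\le1$ in absolute value, so the squared TV distance is at most
$$\frac e4\int_0^n\sum_{j:B_j>u}|\beta_j|^2\,du=\frac e4\sum_jB_j|\beta_j|^2\le\gamma^2.$$

For $0\le t\le n$, let $\mathscr H_t$ consist of the points of the modified process with labels above $t$, together with an independent Gaussian vector $\Gamma_t$ whose $j$th block is
$$N\big((t\vee B_j)\beta_j,\ (t\vee B_j)I\big).$$
The law of $\Gamma_0$ is within TV distance $\gamma$ of its law at $\beta=0$. Hence the Poisson experiment is within $2\gamma$ of $\mathscr H_0$. Moreover $\mathscr H_n$ is equivalent to $N(\sqrt n\beta,I)$.

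Write $E$ for expectation at $\beta=0$. The likelihood ratio in $\mathscr H_t$ is $\Lambda_t^\beta=\exp(\langle\beta,Y_t\rangle-\psi_t(\beta))$, where
$$Y_t:=\Gamma_t+\sum_{u_i>t}\phi^{u_i}(x_i)-\int_t^n\nu(\phi^u)\,du,\qquad \psi_t(\beta):=\log Ee^{\langle\beta,Y_t\rangle}.$$

*Step 2: differentiation along the path.* Fix $t\notin\{B_0,\dots,B_J\}$, and call block $j$ active if $B_j<t$. Let $F$ be smooth, with $F$ and its derivatives of at most exponential growth. All exponential moments of $Y_t$ are finite.

Increasing $t$ removes compensated jumps $\phi^t$ at rate $\nu$, and adds Gaussian variance at unit rate in the active blocks. By orthonormality, $\int\partial_{\phi^t}^2F\,d\nu$ is the Laplacian of $F$ in those blocks. Therefore
$$\frac d{dt}EF(Y_t)=-\int\ell(\phi^t)\,d\nu,$$
where
$$\ell(a):=E\big[F(Y_t+a)-F(Y_t)-\partial_aF(Y_t)-\tfrac12\partial_a^2F(Y_t)\big].$$
For $a$ supported on the active blocks, a Gaussian change of measure and integration by parts in $\Gamma_t$ give
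$$\nabla\ell(a)=E[\nabla F(Y_t)\,S(a)],\qquad S(a):=e^{\langle a,\Gamma_t\rangle/t-|a|^2/(2t)}-1-\langle a,\Gamma_t\rangle/t.$$

Integrate this gradient from $0$ to $\phi^t(x)$ along the broken line that switches on the blocks in increasing order,
$$a_{j,z}(x):=(\phi_0(x),\dots,\phi_{j-1}(x),z\phi_j(x),0,\dots,0),\qquad0\le z\le1.$$
We obtain
$$\frac d{dt}EF(Y_t)=E\langle\nabla F(Y_t),V_t\rangle, \tag{3.1}$$
where the inactive blocks of $V_t$ vanish and an active block $j$ equals
$$-\int_0^1\!\!\int\phi_j\,S(a_{j,z})\,d\nu\,dz.$$
Taking $F=e^{\langle\beta,\cdot\rangle}$ shows that $\partial_t\psi_t(\beta)=E_\beta\langle\beta,V_t\rangle$.

*Step 3: Bayes risks.* Consider a prior with masses $\pi_i$ at finitely many points $\beta^i$, a finite action space, and a loss $L$ with values in $[0,1]$. The Bayes risk in $\mathscr H_t$ is $E\Psi((\Lambda_t^{\beta^i})_i)$, where
$$\Psi(\lambda):=\min_d\sum_i\pi_iL(\beta^i,d)\lambda_i.$$
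Mollification approximates $\Psi$ uniformly by smooth functions with bounded derivatives and $|\partial_i\Psi|\le\pi_i$. For such a function, (3.1) gives
$$\frac d{dt}E\Psi=\sum_iE\Big[\partial_i\Psi\cdot\Lambda_t^{\beta^i}\big(\langle\beta^i,V_t\rangle-\partial_t\psi_t(\beta^i)\big)\Big].$$
The map $t\mapsto E\Psi$ is continuous. By the randomization criterion,
$$\Delta(\mathscr H_0,\mathscr H_n)\le\sup_\beta\int_0^n\operatorname{sd}_\beta\langle\beta,V_t\rangle\,dt. \tag{3.2}$$
Note that the standard deviation is computed under $\beta$.

*Step 4: the variance.* Under $\beta$, the active part of $\Gamma_t$ equals that of $t\beta+\sqrt tZ$, with $Z$ standard normal. Fix an active $j$ and $z\in[0,1]$, and put $a:=a_{j,z}$ and $f_j:=\langle\beta_j,\phi_j\rangle$. Then
$$S(a)=e^{\langle a,\beta\rangle}\,e^{\langle a,Z\rangle/\sqrt t-|a|^2/(2t)}-1-\langle a,\beta\rangle-\langle a,Z\rangle/\sqrt t.$$
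The Fock space isometry yields
$$\operatorname{Var}_\beta\int f_jS(a)\,d\nu=\sum_{k\ge1}\frac1{k!\,t^k}\Big\|\int w_k\,a^{\otimes k}\,d\nu\Big\|^2,$$
where $w_1:=f_j(e^{\langle a,\beta\rangle}-1)$ and $w_k:=f_je^{\langle a,\beta\rangle}$ for $k\ge2$.

The coordinates of $a$ are orthogonal in $L_2(\nu)$ and have norm at most one. Bessel's inequality, applied to the last tensor index, gives
$$\Big\|\int w_ka^{\otimes k}d\nu\Big\|^2\le\int w_k^2|a|^{2(k-1)}d\nu\le B_j^{k-1}\nu(w_k^2).$$
Since $|\langle a,\beta\rangle|\le1$, we have $\nu(w_1^2)\le e^2\kappa^4|\beta_j|^2|\beta|^2$, and $\nu(w_k^2)\le e^2|\beta_j|^2$ for $k\ge2$. Using $B_j<t$ to sum over $k$, and Minkowski's inequality in $z$ and $j$, we find
$$\operatorname{sd}_\beta\langle\beta,V_t\rangle\le e\sum_{j:B_j<t}|\beta_j|\Big(\frac{\kappa^2|\beta|}{\sqrt t}+\frac{\sqrt{B_j}}t\Big).$$
Integration over $t$ and (3.2) complete the proof. □

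**Lemma 3.1.** *Let $\Theta=\Theta(s,R)$ with $s>1/2$, and let $\delta>0$ be sufficiently small. Uniformly in $\omega_0\in\Omega$, the restrictions of $\mathscr M_n$ and $\mathscr G_n$ to $\{\omega:\rho(\omega,\omega_0)\le n^\delta\varepsilon\}$ are at Le Cam distance at most $C_\delta n^{3\delta}r_n$.*

**Proof.** We may assume that $n$ is large. Write $P:=P_{\omega_0}$, $p_0:=p_{\omega_0}$ and $f:=p_\omega/p_0-1$. Let $M_j:=2^jN$ for $0\le j\le J$, where $J$ is the largest index with $M_J\le N^2$. Let $\mathscr V_j:=\{h/p_0:h\in U_{M_j}\}$.

Lemma 2.1, (2.2) and Hölder's inequality give, for each fixed $q\ge2$,
$$\|f\|_{L_q(P)}\le n^{\delta+o(1)}\varepsilon,\qquad \operatorname{dist}_{L_2(P)}(f,\mathscr V_j)\le n^{o(1)}M_j^{-s}, \tag{3.3}$$
$$\|v\|_{L_q(P)}\le n^{o(1)}\|v\|_{L_2(P)}\qquad(v\in\mathscr V_J). \tag{3.4}$$
For (3.4), note that $\|h\|_1=\|h/p_0\|_{L_1(P)}\le\|h/p_0\|_{L_2(P)}$.

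*Poissonization.* Let $\chi^2:=\mu((p_\omega-p_0)^2/p_\omega)$. By Lemma 2.1(iv) and (2.2), $\chi\le n^{\delta+o(1)}\varepsilon$. Insert a draw from $P$ at a uniformly random position in a sample of size $k-1$ from $P_\omega$. The result has density $k^{-1}\sum_i(p_0/p_\omega)(x_i)$ wrt $P_\omega^k$, so it is within TV distance $\chi/(2\sqrt k)$ of $P_\omega^k$.

Repeated insertion or deletion therefore converts sample size $k$ to $k'$ with error at most $\chi|\sqrt k-\sqrt{k'}|$. For $k'$ Poisson with mean $n$, we have $E|\sqrt{k'}-\sqrt n|\le1$. Thus, at a cost of $n^{\delta+o(1)}\varepsilon$, we may replace the sample by a Poisson process with intensity $n(1+f)\,dP$.

*Truncation.* Let $A$ be the set on which, for every $j$, the sum of squares of an $L_2(P)$-orthonormal basis of $\mathscr V_j$ is at most $n^\delta M_j$. By (3.4) and Lemma 2.1(i), this sum has $L_q(P)$ norm at most $n^{o(1)}M_j$. Markov's inequality with $q$ large gives $P(A^c)\le n^{-8}$. Consequently
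$$P_\omega(A^c)\le Cn^{-4},\qquad\|f1_{A^c}\|_{L_2(P)}\le Cn^{-2}.$$

Let $\nu$ be the restriction of $P$ to $A$. By (3.4), $\nu(v^2)\ge P(v^2)/2$ on $\mathscr V_J$. Choose a $\nu$-orthonormal basis $\phi=(\phi_0,\dots,\phi_J)$ such that its blocks up to $j$ span $\mathscr V_j$. For $x\in A$,
$$\sum_{i\le j}|\phi_i(x)|^2=\sup\{v(x)^2:v\in\mathscr V_j,\ \nu(v^2)\le1\}\le2n^\delta M_j=:B_j.$$
Since $s>1/2$, we have $B_J\le2n^\delta N^2\le n$ for small $\delta$. By (3.4), we may take $\kappa=n^{o(1)}$.

Put $\beta:=\nu(f\phi)$ and $g:=\langle\beta,\phi\rangle$. By (3.3),
$$|\beta_0|\le n^{\delta+o(1)}\varepsilon,\qquad|\beta_j|\le n^{o(1)}M_j^{-s}\ \ (j\ge1),\qquad\|f-g\|_{L_2(\nu)}\le n^{o(1)}\varepsilon^2.$$
The series $\sum_jM_j^{1/2-s}$ is geometric. Hence Proposition 3.1 applies with
$$\gamma=n^{3\delta/2+o(1)}r_n\le1,\qquad\sigma=n^{\delta+o(1)}\varepsilon.$$
It shows that the Poisson process with intensity $ne^g\,d\nu$ is within Le Cam distance $n^{2\delta+o(1)}r_n$ of $N(\sqrt n\beta,I)$.

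*Comparison with the two experiments.* For $y\ge-1$,
$$|\sqrt{1+y}-1-y/2|\le y^2/2. \tag{3.5}$$
Also $|g|\le1$ on $A$, so $|e^{g/2}-1-g/2|\le g^2$ there. The preceding bounds give
$$\big\|\sqrt{1+f}-e^{g/2}1_A\big\|_{L_2(P)}+\big\|2(\sqrt{1+f}-1)-g1_A\big\|_{L_2(P)}\le n^{2\delta+o(1)}\varepsilon^2.$$
Multiplied by $\sqrt n$, the first term bounds the TV distance between the two Poisson processes.

For the second term, subtract the known signal $2\sqrt{np_0}$ and divide by $\sqrt{p_0}$. This identifies $\mathscr G_n$ with white noise in $L_2(P)$ with signal $2\sqrt n(\sqrt{1+f}-1)$. White noise with signal $\sqrt n\,g1_A$ is equivalent to $N(\sqrt n\beta,I)$ by sufficiency. Since $\varepsilon\le\sqrt n\,\varepsilon^2=r_n$, adding the errors proves the lemma. □

**Proof of Theorem 3.1.** First let $\Theta=\Theta(s,R)$. Write $n=n_1+n_2$ with $|n_1-n_2|\le1$. We pass through the chain
$$\mathscr M_n=\mathscr M_{n_1}\otimes\mathscr M_{n_2},\qquad\mathscr M_{n_1}\otimes\mathscr G_{n_2},\qquad\mathscr G_{n_1}\otimes\mathscr G_{n_2},$$
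whose last member is equivalent to $\mathscr G_n$ by sufficiency.

At each step one factor is unchanged. Compute from it the estimator of Lemma 2.2, and apply to the other factor a kernel of Lemma 3.1 centered at the estimate. The factors are independent, and the true parameter lies in the required neighborhood with probability at least $1-3/n$. The same construction works in both directions. Each step thus costs at most $C_\delta n^{3\delta}r_n+3/n$, and $\delta$ is arbitrary.

For general $\Theta$, choose subspaces of dimension $2^l$, $l\ge0$, that approximate $\Theta$ within $C2^{-ls}$. Take an orthonormal sequence adapted to their successive sums. In these coordinates $\sum_{i>m}\theta_i^2\le Cm^{-2s}$ on $\Theta$, and the coordinates orthogonal to the sequence carry only noise. Hence $\Theta\subset\Theta(s',R')$ for every $s'<s$ and a suitable $R'$. Restricting the parameter set does not increase $\Delta$. Let $s'\uparrow s$. □

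A finite dimensional $\Theta$ satisfies the hypothesis for every $s$, which gives the following.

**Corollary 3.1.** *If $\Theta$ is a compact subset of $\mathbb R^d$, then $\Delta(\mathscr M_n,\mathscr G_n)\le n^{-1/2+o(1)}$.*

## 4. The product experiment

**Theorem 4.1.** *Let $\Theta$ be compact. If $\Delta(\mathscr M_n,\mathscr G_n)\to0$, then $\Delta(\mathscr P_n,\mathscr G_n^*)\to0$. In particular, this holds if $d_m(\Theta)=O(m^{-s})$ for some $s>1/2$.*

Let $\|\theta\|\le R$ on $\Theta$. Fix $\underline\theta$ with empirical distribution $G$, and put $P:=P_G$ and $\psi_i:=p_{\theta_i}/p_G-1$. Then $P(\psi_i)=0$ and $\sum_i\psi_i=0$. By (2.2), $\|\psi_i\|_{L_4(P)}\le C$, where constants in this section depend only on $R$ unless indicated. Multiplication by $\sqrt{p_G}$ identifies $L_2(P)$ with $L_2(\mu)$, and identifies the tensor $K:=n^{-1}\sum_i\psi_i\otimes\psi_i$ with $K_G$.

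The matrix with entries $1+\langle\psi_i,\psi_j\rangle=\mu(p_{\theta_i}p_{\theta_j}/p_G)$ has row sums $n$. By the Cauchy–Schwarz inequality, its entries are at least $\mu(\sqrt{p_{\theta_i}p_{\theta_j}})^2\ge e^{-R^2}$. The nonzero eigenvalues $\lambda_l$ of $K$ are those of the matrix $(\langle\psi_i,\psi_j\rangle/n)$. Therefore
$$0\le\lambda_l\le1-e^{-R^2},\qquad\sum_l\lambda_l\le C. \tag{4.1}$$
In particular $Q^*_{\underline\theta}$ is well defined and equivalent to $Q_{n,G}$.

We show that $P^*_{\underline\theta}$ and $Q^*_{\underline\theta}$ are close to the *same* signed combination of members of $\mathscr M_n$ and $\mathscr G_n$.

**Lemma 4.1.** *For each $\eta>0$ there are $C_\eta$ and $n_\eta$ with the following property. For $n\ge n_\eta$ and $\underline\theta\in\Theta^n$, there are finitely many $\omega_r\in\Omega$ and real numbers $c_r$ with $\sum_r|c_r|\le C_\eta$ such that, in total variation norm,*
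$$\Big\|P^*_{\underline\theta}-\sum_rc_rP_{\omega_r}^n\Big\|\le\eta,\qquad\Big\|Q^*_{\underline\theta}-\sum_rc_rQ_{n,\omega_r}\Big\|\le\eta.$$

**Proof.** Work in the Fock space over the mean zero functions in $L_2(P)$. Define a linear map $\mathcal U_n$ into $L_2(P^n)$ by
$$\mathcal U_ng:=\sum_{k\le n}n^{-k/2}\sum_{j_1,\dots,j_k\ \mathrm{distinct}}g_k(x_{j_1},\dots,x_{j_k}).$$
The terms are orthogonal. The $k$th has squared norm $n^{-k}(n)_k\,k!\|g_k\|^2$, where $(n)_k:=n!/(n-k)!$. Thus $\mathcal U_n$ is a contraction, and
$$\mathcal U_n\mathrm e(h)=\prod_j\big(1+h(x_j)/\sqrt n\big).$$

*The Gaussian likelihood ratio.* Let $g_{2l}:=(-K/2)^l/l!$ and $g_{2l+1}:=0$, powers being symmetric tensor powers. Diagonalizing $K$ gives
$$\sum_kz^kk!\|g_k\|^2=\prod_l(1-z^2\lambda_l^2)^{-1/2}. \tag{4.2}$$
Fix $z>1$ with $z(1-e^{-R^2})<1$. By (4.1), the right side is at most $C$. We have $\langle g,\mathrm e(h)\rangle=e^{-\langle Kh,h\rangle/2}$, which is the expectation of $\exp(W(h)-\|h\|^2/2)$ when $W$ has covariance $I-K$. Hence $dQ^*_{\underline\theta}/dQ_{n,G}=\mathcal Ig$.

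*The sample likelihood ratio.* Expanding the product gives
$$L:=\frac{dP^*_{\underline\theta}}{dP^n}=\frac1{n!}\sum_\pi\prod_j\big(1+\psi_{\pi(j)}(x_j)\big)=\sum_{k\le n}L_k,\qquad L_k:=\frac{n^k}{(n)_k}\,\mathcal U_ns_k.$$
Here $\pi$ runs over permutations, and $s_k$ is the $k$th elementary symmetric polynomial in the vectors $\psi_i/\sqrt n$, computed in the symmetric tensor algebra.

The first power sum of these vectors is zero and the second is $K$. For $l\ge3$, the $l$th has norm at most $C^ln^{1-l/2}$. Newton's identities therefore give $\|s_k-g_k\|\le C_kn^{-1/2}$ for each fixed $k$.

To control large $k$, let $D$ be the matrix with entries $1+z\langle\psi_i,\psi_j\rangle$. Replacing $\psi_i$ by $\sqrt z\,\psi_i$ in $L$ and taking the squared norm shows that
$$\sum_kz^k\|L_k\|^2=\operatorname{per}(D)/n!.$$
The nonzero eigenvalues of $D/n$ are $1$ and the $z\lambda_l$. We follow Han and Niles-Weed (2024). Let $\zeta$ be a circular complex Gaussian vector with covariance $D$. Wick's formula and the arithmetic-geometric mean inequality give
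$$\operatorname{per}(D)=E\prod_i|\zeta_i|^2\le E\big(|\zeta|^2/n\big)^n.$$
The last expectation is $n!$ times the complete homogeneous symmetric polynomial of degree $n$ in $1,z\lambda_1,z\lambda_2,\dots$. Consequently
$$\sum_kz^k\|L_k\|^2\le\prod_l(1-z\lambda_l)^{-1}\le C.$$
Together with (4.2) and the estimate for fixed $k$, this proves
$$\|L-\mathcal U_ng\|_{L_2(P^n)}\to0\quad\text{uniformly in }\underline\theta. \tag{4.3}$$

*Approximation of $g$.* By (4.2), $g$ is within $\eta/4$ of its part of degree at most some $k_\eta$. Each $K^l$ is an average of products $\psi_{i_1}\cdots\psi_{i_k}$ with $k=2l$. Such a product is the mixed derivative at zero of the map $(\tau_1,\dots,\tau_k)\mapsto\mathrm e(\sum_j\tau_j\psi_{i_j})$, whose derivatives of each order are uniformly bounded in Fock norm on the unit cube. It therefore differs by at most $C_k\tau$ from the finite difference
$$\tau^{-k}\sum_{S\subset\{1,\dots,k\}}(-1)^{k-|S|}\,\mathrm e\Big(\tau\sum_{j\in S}\psi_{i_j}\Big).$$
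Choosing $\tau=\tau_\eta$ small, we obtain
$$\Big\|g-\sum_rc_r\,\mathrm e(h_r)\Big\|\le\eta/2,\qquad\sum_r|c_r|\le C_\eta,$$
where each $h_r$ has the form $\tau\sum_{j\in S}\psi_{i_j}$ with $|S|\le k_\eta$.

For large $n$, the corresponding measure
$$\omega_r:=G+\frac\tau{\sqrt n}\sum_{j\in S}\big(\delta_{\theta_{i_j}}-G\big)$$
is a probability on $\Theta$, and $p_{\omega_r}/p_G=1+h_r/\sqrt n$. Thus $dP^n_{\omega_r}/dP^n=\mathcal U_n\mathrm e(h_r)$, and the first assertion follows from (4.3).

By (3.5), the signal of $Q_{n,\omega_r}$ relative to $Q_{n,G}$ is within $\|h_r\|_{L_4(P)}^2/\sqrt n$ of $h_r$. Its likelihood ratio is therefore within $C_\eta/\sqrt n$ of $\mathcal I\,\mathrm e(h_r)$ in $L_1$. This gives the second assertion. □

**Proof of Theorem 4.1.** Let $T_n$ be kernels with $\delta_n:=\sup_\omega\|T_nP_\omega^n-Q_{n,\omega}\|\to0$. Kernels are linear contractions on signed measures, so Lemma 4.1 gives
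$$\sup_{\underline\theta}\|T_nP^*_{\underline\theta}-Q^*_{\underline\theta}\|\le2\eta+C_\eta\delta_n$$
for large $n$. Let $n\to\infty$ and then $\eta\to0$. The reverse direction is identical. □

**Corollary 4.1.** *Let $\Theta$ be compact with $d_m(\Theta)=O(m^{-s})$ for some $s>1/2$. Consider any sequence of losses with values in $[0,1]$.*

(i) *The minimax risks in $\mathscr M_n$ and $\mathscr G_n$ differ by at most $n^{o(1)}r_n$, and so do the Bayes risks under any sequence of hyperpriors.*

(ii) *If the loss depends on $\underline\theta$ only through $G$, the minimax risk in the product experiment $\{\times_iP_{\theta_i}\}$ differs by $o(1)$ from that in $\mathscr G_n^*$.*

**Proof.** Compose procedures with the kernels of Theorems 3.1 and 4.1. In (ii), randomly permuting the observations does not increase the maximum risk, so the product experiment and $\mathscr P_n$ have the same minimax risk. □

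One may take, for example, the loss $\min\{1,\rho(\hat\omega,\omega)/a_n\}$ with an arbitrary sequence $a_n>0$.

## 5. Limits of the equivalence

**Theorem 5.1.** *Let $\Theta=\Theta(s,R)$ with $s,R>0$. There is $c>0$ such that, for large $n$,*
$$\min\{\Delta(\mathscr M_n,\mathscr G_n),\ \Delta(\mathscr P_n,\mathscr G_n^*)\}\ge c\min(1,r_n).$$

**Proof.** We use only point masses, or equivalently constant parameter sequences. For these $K_G=0$, and the two comparisons coincide. The idea is that a sample leaves an isotropic posterior, whereas white noise reveals directions in which the posterior is narrower.

Let $m:=\lfloor c_0\min(n^{1/(2s+1)},\sqrt n)\rfloor$ and $d:=m+1$. For small $c_0\le1$, $\Theta$ contains the ball of radius $2\sqrt{d/n}$ in the first $2d$ coordinates. Give $\theta=(u,v)\in\mathbb R^d\times\mathbb R^d$ the prior $N(0,I/n)$. Then $\theta\notin\Theta$ with probability at most $e^{-cm}$.

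Let $\sigma^2:=1/(2n)$ and $\mathfrak g:=N(0,\sigma^2I_{2d})$. An action is a point $a$ together with a symmetric convex set $D$, and its gain is
$$1\{\theta-a\in D\}-\mathfrak g(D).$$
Given a sample from $P_\theta$, with mean $X$ in these coordinates, the posterior is $N(X/2,\sigma^2I)$. By Anderson's inequality, every randomized procedure based on the sample has expected gain at most zero. Hence any procedure based on white noise has expected gain at most $2\Delta+2e^{-cm}$.

Now $2\sqrt{np_\theta}=2\sqrt n\,\alpha\,p_{\theta/2}$, with $\alpha:=e^{-\|\theta\|^2/8}$. Evaluate the white noise at the orthonormal functions $x_i$, $i\le2d$, and $x_ix_j$, $i\le d<j\le2d$. After rescaling, this gives
$$X=\alpha\theta+Z/\sqrt n,\qquad M=\alpha\lambda\,uv^{\mathsf T}+\Gamma,\qquad\lambda:=\sqrt n/2,$$
where $Z$ and the matrix $\Gamma$ have independent standard normal entries. Replacing $\alpha$ by $1$ changes the joint law of parameter and data by at most $Cm^{3/2}/n$ in TV. Make this replacement. Then $y=(y_u,y_v):=\theta-X/2$ has law $\mathfrak g$ and is independent of $X$.

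Choose, measurably in $X$, two $m\times d$ matrices $O_u,O_v$ with orthonormal rows that annihilate the respective halves of $X$. Put $\xi:=O_uy_u$ and $\zeta:=O_vy_v$. These are independent $N(0,\sigma^2I_m)$ vectors, and
$$M':=O_uMO_v^{\mathsf T}=\lambda\,\xi\zeta^{\mathsf T}+\Gamma',$$
with $\Gamma'$ an independent standard Gaussian matrix. Take $a:=X/2$ and, regarding $\xi,\zeta$ as linear functions of $y$,
$$D:=\Big\{y:\ |\xi|^2+|\zeta|^2-\frac{\langle\xi,M'\zeta\rangle}{2\sqrt m}\le2m\sigma^2\Big\}.$$
This set is symmetric and convex if $\|M'\|_{\rm op}\le4\sqrt m$. That condition fails with probability at most $Ce^{-cm}$, and in that case we choose $D=\{0\}$.

Up to this exceptional probability, conditioning on $(\xi,\zeta)$ shows that $y\in D$ with probability $E\Phi(b+\varrho)$, where $\Phi$ is the standard normal distribution function and
$$b:=\frac{2\sqrt m\,(2m\sigma^2-|\xi|^2-|\zeta|^2)}{|\xi||\zeta|},\qquad\varrho:=\lambda|\xi||\zeta|.$$
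The same calculation with an independent copy $y^*$ of $y$ shows that $E\,\mathfrak g(D)$ equals $E\Phi(b^*+\varrho^*)$, up to the same error. Here $b^*$ has the law of $b$, and
$$\varrho^*:=\frac{\lambda\langle\xi^*,\xi\rangle\langle\zeta^*,\zeta\rangle}{|\xi^*||\zeta^*|},\qquad E|\varrho^*|\le\lambda\sigma^2\le n^{-1/2}.$$

As $n\to\infty$, $b$ converges in law to $N(0,16)$, and $\varrho/(m/\sqrt n)\to1/4$ in probability. Since $\varrho\ge0$ and $m\le\sqrt n$, it follows that $E\Phi(b+\varrho)-E\Phi(b)\ge cm/\sqrt n$. Altogether,
$$2\Delta\ge\frac{cm}{\sqrt n}-C\Big(\frac1{\sqrt n}+\frac{m^{3/2}}n+e^{-cm}\Big).$$
The error terms are $o(m/\sqrt n)$, and $m/\sqrt n$ has order $\min(1,r_n)$. □

Since $d_m(\Theta(s,R))\le Rm^{-s}$, Theorems 3.1, 4.1 and 5.1 combine as follows.

**Corollary 5.1.** *On $\Theta(s,R)$, each of $\Delta(\mathscr M_n,\mathscr G_n)$ and $\Delta(\mathscr P_n,\mathscr G_n^*)$ tends to zero if and only if $s>1/2$. In that case*
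$$\lim_{n\to\infty}\frac{\log\Delta(\mathscr M_n,\mathscr G_n)}{\log n}=-\frac{2s-1}{4s+2}.$$

Next consider the compact convex set
$$\Theta_t:=\Big\{\theta:\sum_ii^t|\theta_i|\le1\Big\},\qquad t>0.$$
Its metric entropy at radius $\epsilon$ has order $\epsilon^{-1/(t+1/2)}$ (Carl, 1981). This is also the order for $\Theta(t+1/2,1)$, on which equivalence holds. Both are GC sets by the entropy criterion of Dudley (1967).

**Theorem 5.2.** *If $\Theta=\Theta_t$ with $0<t<1/4$, then $\liminf_n\Delta(\mathscr M_n,\mathscr G_n)\ge1/2$.*

**Proof.** Fix $A>0$, and $c>0$ with $(1+c)t<1/4$. Let $b:=An^{-1/4}$ and $d:=\lfloor n^{1+c}\rfloor$. For $i\le d<j\le2d$ and $\tau=\pm1$, let $\omega_{ij\tau}$ be uniform on the two points $\pm b(e_i+\tau e_j)$, where the $e_i$ are the coordinate vectors. These points belong to $\Theta_t$ for large $n$. Put the uniform prior on $(i,j,\tau)$.

The actions are the sign matrices of the form
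$$a_{ij}=\operatorname{sign}\sum_{l\le n}z_{li}z_{lj},\qquad z\in\{-1,1\}^{n\times2d},$$
with $\operatorname{sign}0:=1$. There are at most $2^{2nd}$ of them. The loss is $1\{a_{ij}\ne\tau\}$.

In $\mathscr M_n$, let $z_{li}$ be the sign of the $i$th coordinate of the $l$th observation. Under $\omega_{ij\tau}$ we have $Ez_{li}z_{lj}=\tau(2\Phi(b)-1)^2$. Hoeffding's inequality bounds the risk by $\exp(-2A^4/\pi^2)+o(1)$.

In $\mathscr G_n$, subtract the constant signal $2\sqrt n$. The mixture density is $e^{-b^2}\cosh(b(x_i+\tau x_j))$, so the remaining signal has the form $u_{ij}+\tau v_{ij}$. Here $u_{ij}$ is even in every coordinate, while $v_{ij}$ depends only on $x_i,x_j$ and is odd in each. The $v_{ij}$ are thus orthogonal to one another and to all the $u_{i'j'}$. Also
$$\|u_{ij}+\tau v_{ij}\|_2^2\le4n(\cosh(2b^2)-1)\le C_A.$$

Let $D_{ij}$ be the difference between the likelihood ratios, relative to pure noise, for $\tau=1$ and $\tau=-1$. Under pure noise $ED_{ij}^2\le C_A$. The law of $(D_{ij})$ is invariant under arbitrary changes of sign, because these correspond to changing the signs of the independent variables $W(v_{ij})$. By the maximal inequality for Rademacher sums, the Bayes risk is
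$$\frac12-\frac1{4d^2}E\max_a\sum_{i,j}a_{ij}D_{ij}\ \ge\ \frac12-\frac1{4d^2}\Big(2\log(2^{2nd})\sum_{i,j}ED_{ij}^2\Big)^{1/2}\ \ge\ \frac12-C_A\sqrt{n/d}.$$
Let $n\to\infty$ and then $A\to\infty$. □

**Remark 5.1.** Theorem 3.1 gives equivalence on $\Theta_t$ for $t>1/2$, and the range $1/4\le t\le1/2$ is left open. The lower bounds concern the experiments $\mathscr G_n$ and $\mathscr G_n^*$, and do not exclude other Gaussian approximations. Theorem 4.1 gives no rate. It concerns the unordered sample, so losses that depend on the labels of the $\theta_i$ are outside its scope.

## References

Axelrod, B., Garg, S., Han, Y., Sharan, V., Valiant, G., 2022. On the statistical complexity of sample amplification. arXiv:2201.04315.

Bonis, T., 2020. Stein's method for normal approximation in Wasserstein distances with application to the multivariate central limit theorem. Probab. Theory Related Fields 178, 827–860.

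Brown, L.D., Carter, A.V., Low, M.G., Zhang, C.-H., 2004. Equivalence theory for density estimation, Poisson processes and Gaussian white noise with drift. Ann. Statist. 32, 2074–2097.

Brown, L.D., Zhang, C.-H., 1998. Asymptotic nonequivalence of nonparametric experiments when the smoothness index is 1/2. Ann. Statist. 26, 279–287.

Carl, B., 1981. Entropy numbers of diagonal operators with an application to eigenvalue problems. J. Approx. Theory 32, 135–150.

Chen, J., Wu, Y., 2026. Sharp regret-Hellinger bounds for Gaussian empirical Bayes via polynomial approximation. arXiv:2605.02070.

Devroye, L., Lugosi, G., 2001. Combinatorial Methods in Density Estimation. Springer, New York.

Dudley, R.M., 1967. The sizes of compact subsets of Hilbert space and continuity of Gaussian processes. J. Funct. Anal. 1, 290–330.

Dynkin, E.B., Mandelbaum, A., 1983. Symmetric statistics, Poisson point processes, and multiple Wiener integrals. Ann. Statist. 11, 739–745.

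Han, Y., Niles-Weed, J., 2024. Approximate independence of permutation mixtures. arXiv:2408.09341.

Harchaoui, Z., Liu, L., Pal, S., 2024. Asymptotics of discrete Schrödinger bridges via chaos decomposition. Bernoulli 30.

Ignatiadis, N., Kankanala, S., 2026. Compound decisions and empirical Bayes via Bayesian nonparametrics. arXiv:2602.20115.

Janson, S., 1997. Gaussian Hilbert Spaces. Cambridge University Press, Cambridge.

Le Cam, L., 1985. Sur l'approximation de familles de mesures par des familles gaussiennes. Ann. Inst. H. Poincaré Probab. Statist. 21, 225–287.

Le Cam, L., 1986. Asymptotic Methods in Statistical Decision Theory. Springer, New York.

Majumdar, S., 2007. Uniform $L_1$ posterior consistency in compact Gaussian shift experiments. J. Statist. Plann. Inference 137, 2102–2114.

McCullagh, P., 2014. An asymptotic approximation for the permanent of a doubly stochastic matrix. J. Stat. Comput. Simul. 84, 404–414.

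Nussbaum, M., 1996. Asymptotic equivalence of density estimation and Gaussian white noise. Ann. Statist. 24, 2399–2430.

Ray, K., Schmidt-Hieber, J., 2018. The Le Cam distance between density estimation, Poisson processes and Gaussian white noise. Math. Stat. Learn. 1, 101–170.

Zhai, A., 2018. A high-dimensional CLT in $\mathcal W_2$ distance with near optimal convergence rate. Probab. Theory Related Fields 170, 821–845.
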